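\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\Lc{{\cal L}}
\def\Ic{{\cal I}}
\def\ux{\underline x}
\def\uu{\underline u}
\def\ou{\overline u}
\def\opi{\overline\pi}

\title{Beyond Basel III ratios: the investment caps that minimize a bank's reliance on new equity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator caps a bank's risky investment as a function of its capital. The bank then chooses its investment, dividends, equity issuance and liquidation. Bayraktar, Chevalier, Ly Vath and Wang compared Basel III caps numerically in such a model. We optimize over all measurable caps, minimizing the present value of issuance subject to a floor on shareholder value. We assume proportional issuance costs, a leverage ceiling, moderate deposit volatility, a well-capitalized initial state, and a floor between an explicit threshold and the unregulated value. An optimal cap exists, and every optimal cap has at most three zones. In the first, which may be empty, it is affine, and its marginal capital charge is the asset risk premium divided by the equity premium. In the second it is at least $25\%$ steeper. In the third it equals the ceiling. We derive the boundary value problem that it solves. Under the same assumptions, a well-posed Basel rule is inefficient if its liquidity ratio binds or if the deposit rate differs from the risk-free rate. The frontier is unchanged when the bank breaks ties against the regulator, and it is stable under small dilution costs.
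\end{abstract}

\noindent{\bf Keywords:} bank regulation, Basel III, Stackelberg game, optimal dividends, singular control, state constraints, profitability--safety frontier.

\section{Introduction}

A prudential rule tells a bank how much risk it may take at each level of capital. The bank decides how much capital to hold, and this decision responds to the rule. A tighter limit lowers volatility, but it can also make retained earnings less useful and lead the bank to pay out its buffer. It can also make a weak capital position so unprofitable that the bank turns to outside equity sooner. The shape of the rule therefore matters as well as its level.

Bayraktar, Chevalier, Ly Vath and Wang \cite{BCLW} express the Basel III solvency ratio and liquidity coverage ratio (LCR) as one cap on risky investment, with three parameters. Their simulations suggest that the solvency parameter is the effective instrument and that the LCR mostly costs value. They also find that a bank which picks its own recapitalization trigger may issue much more equity than the regulator would like. They end by asking for a leader--follower analysis in continuous strategy spaces.

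We carry out such an analysis, and we let the regulator choose the entire cap. It may be any Borel function of the equity-to-deposit ratio that lies below a fixed leverage ceiling. The bank may then use any strategy that respects the cap, and in particular may issue equity at any time. We measure fragility by the present value of equity issuance, one of the quantities reported in \cite[Section 4.4]{BCLW}. The regulator minimizes it subject to a floor on shareholder value.

Dynamic studies of bank regulation usually compare rules within a parametric family; see \cite{MW,PK,DGL,HM,GJEC}. Among these, \cite{DGL} finds numerically that liquidity requirements reduce welfare. Avanzi, Wong and Zhu \cite{AWZ} compare designs for payout restrictions and liquidation when the firm does not choose its risk. Shim \cite{Shim} derives regulation from an optimal dynamic contract, in which the regulator also governs payments and closure. In static portfolio models, risk weights tied to expected returns go back to \cite{KS,Rochet}. The effect of regulation on incentives through franchise value is central to \cite{HMS}. We know of no earlier characterization of the best investment cap when payout and issuance are left to the bank.

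On the mathematical side, the bank's problem combines dividend control with capital injections \cite{SLG,LZ} and with risk control \cite{HT,CTZ}. A constraint on the present value of injections is treated in \cite{JMP} for a single decision maker. Here there are two decision makers, and the bank's incentives constrain the derivative of its value function at every point. We treat the regulator's problem as a deterministic control problem in the space variable with a state constraint. Multipliers come from a separation argument in the manner of Dubovitskii and Milyutin \cite{DM}.

Our results hold under Assumption \ref{ass}, for a well-capitalized bank, and for value floors between the threshold defined by \eqref{range} and the unregulated value. Let $\mu$, $r$ and $\rho$ be the risky return, the risk-free rate and the shareholders' discount rate, and put
\[
a^*=\frac{\mu-r}{\rho-r}.
\]

First, with proportional issuance costs, an optimal cap exists and we describe all optimal caps (Theorem \ref{main}). Near distress there may be a zone in which each extra unit of risky assets requires exactly $a^*$ units of equity. In the next zone the marginal charge is at most $\frac45a^*$. The cap reaches the leverage ceiling strictly before the dividend barrier, and that barrier is explicit.

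Second, we compare this shape with the Basel rules that satisfy the well-posedness condition of \cite{BCLW} (Corollary \ref{basel}). A binding LCR is never efficient, in line with their simulations. The proportional solvency rule is not efficient either, except possibly when deposits earn the risk-free rate. When the first zone is present, no collection of linear ratio requirements reproduces the optimal cap.

Third, the frontier does not depend on how the bank breaks ties. It is also the limit of the frontier in the impulse model of \cite{BCLW} as the dilution cost tends to zero (Theorem \ref{robust}).

The scope has limits. We do not find the optimal cap for the finite-horizon survival probability, on which we have only the partial result of Remark \ref{survival}. We prove uniqueness only when the first zone is empty. The model has one bank and no runs, so it says nothing about the LCR as a protection against runs.

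Section \ref{sec2} sets up the game and Section \ref{sec3} characterizes the optimal caps. Section \ref{sec4} treats Basel ratios, robustness and the baseline parameters of \cite{BCLW}. The proofs are in the Appendix.

\section{Balance-sheet dynamics, investment caps, and the regulator's problem}\label{sec2}

Deposits earn the rate $r_L$ and follow a geometric Brownian motion with drift $\mu_L$ and volatility $\sigma_L>0$. The risky asset has drift $\mu$ and volatility $\sigma>0$. The two are driven by Brownian motions $W$ and $B$ with correlation $c\in(-1,1)$. One unit of new equity costs shareholders $k=1/(1-\kappa')>1$.

We take as our model the reduced form of \cite[Proposition 2.1]{BCLW}, in which deposits are the numeraire and expectations are taken under the associated measure. Let $X$ be equity and $U$ risky assets, both per unit of deposits. In the notation of \cite{BCLW}, $X=Y-1$ and $U=\pi Y$. With cumulative dividends $Z$ and cumulative net issuance $K$,
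\[
dX_t=b(X_t,U_t)\,dt+\sigma U_t\,dB_t-\sigma_LX_t\,dW_t-dZ_t+dK_t,\qquad X_{0^-}=x_0 .
\]
Set $m=\mu-r$, $\delta=\rho-\mu_L$, $h=c\sigma_L/\sigma$ and $n=\sqrt{1-c^2}\,\sigma_L/\sigma$. The generator is $\Lc^u\varphi=\Sigma(x,u)\varphi''+b(x,u)\varphi'$, where
\[
b(x,u)=r-r_L+(r-\mu_L)x+mu,\qquad \Sigma(x,u)=\tfrac12\sigma^2\big[(u-hx)^2+n^2x^2\big].
\]
We write $\Sigma_u=\partial_u\Sigma=\sigma^2(u-hx)$.

A distress threshold $\ux>0$ and a leverage ceiling $\pi\le\opi$ are given. The ceiling reads $U\le\ou(X):=\opi(1+X)$. The case $\opi=1$ is the main banking case of \cite{BCLW}.

\begin{Assumption}\label{ass}
Throughout, $\mu>r$, $\rho>\max(r,\mu_L)$, and $2\sigma_L/\sigma\le\opi<1/a^*$.
\end{Assumption}

The upper bound on $\opi$ keeps the value finite. The lower bound is a restriction on deposit volatility.

A \emph{cap} is a Borel function $\Gamma$ on $[\ux,\infty)$ with $0\le\Gamma\le\ou$. The Basel caps are
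\begin{equation}\label{baselcap}
\Gamma_a(x)=\min\Big\{\frac{x}{a_1},\ \frac{1+x-a_2}{a_3},\ \ou(x)\Big\},\qquad a\in(0,1)^3 .
\end{equation}
A strategy $\alpha=(U,Z,K,T)$ is understood in the weak sense. The process $U$ is progressively measurable. The processes $Z$ and $K$ are adapted, c\`adl\`ag, nondecreasing and zero at $0^-$. The stopping time $T\le\infty$ is the liquidation time. The strategy is admissible under $\Gamma$ if $X\ge\ux$ and $0\le U\le\Gamma(X)$ up to $T$, and if its \emph{issuance}
\[
\Ic(\alpha)=\E\int_{[0,T]}e^{-\delta t}dK_t
\]
is finite. Shareholders receive
\[
J(\alpha)=\E\Big[\int_{[0,T]}e^{-\delta t}(dZ_t-k\,dK_t)+e^{-\delta T}X_T{\bf 1}_{\{T<\infty\}}\Big],\qquad v^\Gamma(x_0)=\sup_\alpha J(\alpha).
\]
A maximizer is a \emph{best response}. For a target $f>0$, the regulator's problem is
\begin{equation}\label{reg}
\Ic^*(f)=\inf\big\{\Ic(\alpha):\ \Gamma\text{ is a cap},\ v^\Gamma(x_0)\ge x_0+f,\ \alpha\text{ is a best response to }\Gamma\big\}.
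\end{equation}

The model of \cite{BCLW} also has a dilution parameter $\kappa>0$. There $K$ moves only by jumps, locally finite in number, and an issue from the state $x$ costs an additional $(k-1)\kappa x$. We denote the value in that model by $v_\kappa^\Gamma$ and return to it in Section \ref{secrobust}.

\section{Characterization of the optimal caps}\label{sec3}

\subsection{The bank's response to an arbitrary cap}

For a general cap we cannot assume that the value is concave, or that the bank issues only at $\ux$. The following regularity will be enough.

\begin{Proposition}[Regularity under a Borel cap]\label{vi}
There is a constant $C$, independent of $\Gamma$, such that $v=v^\Gamma$ is $C^1$ and $v'$ is $C$-Lipschitz. Moreover $v'=1$ for large $x$, and
\begin{equation}\label{VI}
\begin{gathered}
1\le v'\le k,\qquad \min\{v(\ux)-\ux,\ k-v'(\ux)\}=0,\\
\max_{0\le u\le\Gamma(x)}\Lc^uv\le\delta v\ \text{ a.e., with equality a.e. on }\{1<v'<k\}.
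\end{gathered}
\end{equation}
For small $\kappa$, uniformly in $\Gamma$, we have $v-C\sqrt\kappa\le v_\kappa^\Gamma\le v$.
\end{Proposition}

We call $f(\Gamma)=\lim_{x\to\infty}(v^\Gamma(x)-x)$ the \emph{franchise value}. Its largest possible value is $\overline f=f(\ou)$. The function
\[
g(x)=b(x,\ou(x))-\delta x=r-r_L+m\opi-(\rho-r-m\opi)x
\]
is the largest possible profit rate, net of the cost of equity. It is strictly decreasing. Define $x_f$ by $g(x_f)=\delta f$, that is,
\[
x_f=\frac{r-r_L+m\opi-\delta f}{\rho-r-m\opi}.
\]

\begin{Proposition}[The largest voluntary buffer]\label{buffer}
If $f=f(\Gamma)>0$, then $x_f>\ux$ and $v^\Gamma(x)=x+f$ for $x\ge x_f$. Every best response keeps $X_t\le x_f$ for $0\le t<T$.
\end{Proposition}

Thus a cap can raise the buffer beyond $x_f$ only by lowering the franchise value below $f$.

\subsection{The three zones}

For $0<f<\overline f$, put
\[
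w_f=x_f+f-k(x_f-\ux),\qquad \uu(x)=\frac{2\sigma_L}{\sigma}\,x+\frac2m\max_{\ux\le y\le x_f}b(y,0)^- ,
\]
where $t^-=\max(-t,0)$. We consider the targets that satisfy
\begin{equation}\label{range}
w_f>\max\Big\{\ux,\ \frac k\delta\, b\big(\ux,\uu(\ux)\big)\Big\}.
\end{equation}
The left side increases with $f$ and the right side does not. These targets therefore form an interval $(f_0,\overline f)$, which may be empty. Roughly, \eqref{range} asks that a bank at the distress threshold be worth more than its book equity, and more than a bank confined to very cautious investment. At the baseline of \cite{BCLW} with $\opi=1$, the interval contains all the franchise values on their reported frontier; see Section \ref{secbase}.

For a feedback $u$ on $[\ux,x_f]$, let $v$, $I$ and $\psi$ be the solutions of $\Lc^{u(x)}\varphi=\delta\varphi$ with
\begin{equation}\label{bvp}
v'(\ux)=k,\ v'(x_f)=1;\qquad I'(\ux)=-1,\ I'(x_f)=0;\qquad \psi(\ux)=1,\ \psi'(\ux)=0 .
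\end{equation}
Then $v$ and $I$ are the payoff and the issuance of the \emph{reflected strategy}. This strategy invests $u(X)$, reflects $X$ at $\ux$ by issuing, pays out everything above $x_f$, and never liquidates. We also set
\[
S(x)=\exp\int_{\ux}^x\frac{b(y,u(y))}{\Sigma(y,u(y))}\,dy,\qquad \nu(dx)=\frac{S(x)\,dx}{\Sigma(x,u(x))},
\]
and define the Merton-type position
\[
\widehat u(x,R)=hx+\xi+\sqrt{\xi^2+n^2x^2},\qquad \xi=\frac{\delta R-b(x,hx)}{m}.
\]

\begin{Theorem}\label{main}\textbf{Optimal investment caps.}
Let $f\in(f_0,\overline f)$ and $x_0\ge x_f$. The infimum in \eqref{reg} is attained. For every optimal pair $(\Gamma,\alpha)$, the cap $\Gamma$ agrees a.e. on $[\ux,x_f]$ with a continuous function $u$, and there are points $\ux\le x_1<x_2<x_f$ with the following properties.
\begin{enumerate}
\item[(i)] On $[\ux,x_1]$, $u$ is affine with slope $1/a^*$. On $(x_1,x_2)$, $u$ is $C^1$ and $u'>5/(4a^*)$. We have $u<\ou$ on $[\ux,x_2)$ and $u=\ou$ on $[x_2,x_f]$.
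\item[(ii)] The response $\alpha$ is the reflected strategy, and $v^\Gamma(x_0)=x_0+f$. The function $v^\Gamma$ is concave and $C^2$. Its derivative equals $k$ exactly on $[\ux,x_1]$.
\item[(iii)] There are constants $A>0$ and $N\ge0$ such that, with $\omega=A-NI/\psi$,
\begin{gather}
b(x,u(x))=\frac{\delta v(x)}k\ \text{ on }[\ux,x_1),\qquad
u(x)=\widehat u\Big(x,\frac{\omega v-I}{\omega v'-I'}\Big)\wedge\ou(x)\ \text{ on }[x_1,x_f],\label{rule}\\
\int_{\ux}^{x_1}\Big(\frac{\Sigma_uI''+mI'}{mk}-A\Big)\psi\,d\nu=N\int_{x_1}^{x_f}I\,d\nu .\label{balance}
\end{gather}
\item[(iv)] If $x_1=\ux$, then $N=0$ and every optimal cap equals $u$ a.e. on $[\ux,x_f]$.
\end{enumerate}
\end{Theorem}

The marginal capital charge is $1/u'$. At the charge $a^*$, an extra unit of equity invested up to the cap earns exactly $\rho$. In the first zone the bank is indifferent between issuing and waiting, and a tighter cap with the same value function would make it issue at once. In the second zone the regulator trades value against issuance, with a weight $\omega$ on shareholders that does not decrease with capital. In the third zone the regulator adds nothing to the ceiling, and the bank holds the largest buffer that Proposition \ref{buffer} allows.

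\begin{Remark}
Part (iii) makes the search finite-dimensional. When $x_1>\ux$, the five numbers $v(\ux)$, $I(\ux)$, $x_1$, $A$, $N$ determine $u$ through an initial value problem. They satisfy five equations: $v(x_f)=x_f+f$, $v'(x_f)=1$, $I'(x_f)=0$, continuity of $u$ at $x_1$, and \eqref{balance}. We do not claim that this system has only one solution.
\end{Remark}

The next bound gives a sufficient condition for the first zone to be present.

\begin{Proposition}[Width of the upper zones]\label{width}
In Theorem \ref{main}, let $\overline\Sigma$ and $\overline b$ be the maxima of $\Sigma(x,\ou(x))$ and $b(x,\ou(x))$ on $[\ux,x_f]$. Let $e_0=\min\{\frac12(\rho-r-mh),\ \rho-r-m\opi\}$. Then
\[
e_0(x_f-x_1)^2\le4(k-1)\big(\overline\Sigma+\overline b\,(x_f-x_1)\big).
\]
\end{Proposition}

\section{Basel ratios and the frontier between value and issuance}\label{sec4}

\subsection{Inefficiency of ratio requirements}

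The well-posedness condition in \cite[Assumption 3.1]{BCLW} requires $\max(a_1,a_3)>a^*$. We say that the LCR binds at $x$ if the second term in \eqref{baselcap} is strictly the smallest.

\begin{Corollary}\label{basel}
Let $\max(a_1,a_3)>a^*$, $f=f(\Gamma_a)\in(f_0,\overline f)$ and $x_0\ge x_f$. Suppose that $r\ne r_L$, or that the LCR binds somewhere in $[\ux,x_f]$. Then every best response to $\Gamma_a$ has issuance strictly greater than $\Ic^*(f)$.
\end{Corollary}

Any collection of linear ratio requirements produces a concave cap. When $x_1>\ux$, the optimal cap has a convex kink at $x_1$, so no such collection reproduces it.

\begin{Remark}[Survival probabilities]\label{survival}
A cap that binds at the payout barrier is also dominated in terms of survival. Suppose that $\Gamma$ is continuous and that, from every state, it is optimal to use a feedback investment, to issue at $z_0$ and to pay out above $z>z_0$. Let $f=f(\Gamma)$ and assume $\Gamma(z)<\ou(z)$.

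We have $\delta v^\Gamma(z)\le b(z,\Gamma(z))$, since otherwise $(v^\Gamma)'<1$ just left of $z$. Hence $z<x_f$. On $[z,x_f]$, raise the cap to the level $u$ defined by $b(x,u)=\delta(x+f)$. This preserves \eqref{VI} and the value function. Investing $u$ there and paying out only above $x_f$ is now a best response. Deleting the excursions of the new state process above $z$ gives the old one. This holds also under the physical measure, where the drift differs by a function of $(X,U)$ only. So the first recapitalization comes stochastically later, from every initial state, and shareholders lose nothing.
\end{Remark}

\subsection{Delegated triggers and dilution costs}\label{secrobust}

Problem \eqref{reg} resolves the bank's indifference in the first zone in the regulator's favor. A slightly looser cap removes the indifference. In the model with dilution, call a strategy \emph{nearly optimal} if its payoff is within $\kappa$ of $v^\Gamma_\kappa(x_0)$.

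\begin{Theorem}\label{robust}\textbf{Robustness of the frontier.}
Let $f\in(f_0,\overline f)$ and $x_0\ge x_f$. Take $u$ from Theorem \ref{main}, extend it by $\ou$ beyond $x_f$, and put $\Gamma_\varepsilon=(u+\varepsilon)\wedge\ou$.
\begin{enumerate}
\item[(i)] For small $\varepsilon>0$, the best response to $\Gamma_\varepsilon$ is unique in law. It issues only at $\ux$, and its payoff exceeds $x_0+f$. Its issuance tends to $\Ic^*(f)$ as $\varepsilon\downarrow0$.
\item[(ii)] There is a constant $C$ such that, for small $\kappa$ and every cap with $v_\kappa^\Gamma(x_0)\ge x_0+f$, every nearly optimal strategy has issuance at least $\Ic^*(f)-C\kappa^{1/4}$.
\item[(iii)] For each $\eta>0$ there is an $\varepsilon>0$ with the following property. For small $\kappa$, we have $v_\kappa^{\Gamma_\varepsilon}(x_0)\ge x_0+f$, and every nearly optimal strategy under $\Gamma_\varepsilon$ has issuance at most $\Ic^*(f)+\eta$.
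\end{enumerate}
\end{Theorem}

Under $\Gamma_\varepsilon$, a bank that is free to choose its trigger chooses $\ux$. Part (i) also shows that each Basel outcome in Corollary \ref{basel} can be strictly improved in both value and issuance.

\subsection{The baseline parameters}\label{secbase}

Take $r=0.02$, $r_L=0.01$, $\mu=0.04$, $\mu_L=0.03$, $\rho=0.12$, $\sigma=0.08$, $\sigma_L=0.03$, $c=0.2$, $\kappa'=0.02$, $\ux=0.02$ and $\opi=1$, as in \cite{BCLW}. Assumption \ref{ass} holds, $a^*=0.2$, and $x_f=0.375-1.125f$.

At $f=0.1$, the two sides of \eqref{range} are $0.11505$ and $0.11451$ to five decimals. To bound $\overline f$, invest $\ou$ and reflect in $[0.02,0.05]$. The function $\varphi(x)=x-(k-1)(0.05-x)^2/0.06$ has slopes $k$ and $1$ at the endpoints, and $(\Lc^{\ou}-\delta)\varphi\ge0.0235$. It\^o's formula gives $\overline f\ge0.0235/0.09>0.26$. Hence $(f_0,\overline f)\supset[0.1,0.26]$.

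The frontier reported in \cite{BCLW} for $\pi\le1$ has $x_0=0.2$ and franchise values between $0.184$ and $0.253$. All these targets satisfy our hypotheses, including $x_0\ge x_f$.

For $0.1\le f\le0.2$ we have $e_0\ge0.049$, $\overline\Sigma\le0.0052$ and $\overline b\le0.033$. Proposition \ref{width} then gives $x_f-x_1<0.13\le x_f-\ux$, so all three zones are present. The optimal marginal charge is $20\%$ near distress and below $16\%$ in the middle zone.

\section{Appendix}

Constants $C$ do not depend on the cap. We use It\^o's formula for $C^1$ functions with Lipschitz derivative \cite[Theorem IV.71]{Protter}. Since $\Sigma$ is bounded away from zero, $X$ spends no time in Lebesgue-null sets. We write $\overline{\varphi'_t}$ for the mean of $\varphi'$ between $X_{t^-}$ and $X_t$, which is $\varphi'(X_t)$ when there is no jump.

\subsection*{Proof of Proposition \ref{vi}}
\begin{proof}
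We first construct a solution of \eqref{VI}. Fix $M>\ux$ with $g(M)\le0$, and put
\[
F(x,w,p)=\min_{0\le u\le\Gamma(x)}\frac{\delta w-b(x,u)p}{\Sigma(x,u)},\qquad \ux\le x\le M .
\]
This is Borel in $x$ and Lipschitz in $(w,p)$. Choose $w_1\ge\ux$, independent of $\Gamma$, so that $F\ge0$ for $w\ge w_1$ and $0\le p\le k+1$. Let $\widetilde F$ be $F$ with $(w,p)$ projected onto $[0,w_1+(k+1)M]\times[0,k+1]$. Then $|\widetilde F|\le C_0$. For $j\ge C_0$, consider
\[
v_j''=\widetilde F(x,v_j,v_j')-j\,{\rm dist}(v_j',[1,k]),
\]
with $(v_j,v_j')(\ux)$ in the connected set $(\{\ux\}\times(-\infty,k])\cup([\ux,w_1]\times\{k\})$. The datum $(w_1,k)$ gives $v_j'\ge k$ throughout. A very negative initial slope gives $v_j'(M)<1$. Hence some datum gives $v_j'(M)=1$.

For this solution, $v_j'$ cannot rise above $k+C_0/j$. If it were ever below $1-C_0/j$, it would stay below until $M$. So the projection is inactive and $|v_j''|\le2C_0$. A subsequence converges in $C^1$, with weakly convergent second derivatives. The limit $v$ satisfies the first line of \eqref{VI}. It also satisfies $v''\le F(x,v,v')$ a.e., with equality a.e. on $\{1<v'<k\}$, which is the second line. Extend $v$ with slope one beyond $M$. Then \eqref{VI} still holds, because $v(x)\ge x$ and $g\le0$ there.

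Next put $\ell(x,u)=\delta v(x)-\Lc^uv(x)$. For any admissible $\alpha$, It\^o's formula, localization and $v\ge0$ give
\begin{equation}\label{loss}
\begin{aligned}
v(x_0)-J(\alpha)\ge\E\Big[&\int_{[0,T]}e^{-\delta t}\big(\ell(X_t,U_t)\,dt+(\overline{v'_t}-1)\,dZ_t+(k-\overline{v'_t})\,dK_t\big)\\
&+e^{-\delta T}\big(v(X_T)-X_T\big){\bf 1}_{\{T<\infty\}}\Big].
\end{aligned}
\end{equation}
Every term on the right is nonnegative. Hence $v_\kappa^\Gamma\le v^\Gamma\le v$.

For the converse, fix a small $\Delta>0$ and use the following strategy. First pay out anything above $M$. On $\{1<v'<k\}$, invest a Borel maximizer in \eqref{VI}. Liquidate at $\ux$ if $v(\ux)=\ux$. Until liquidation, issue $\Delta$ whenever $v'(X)=k$, and pay $\min(\Delta,X-\ux)$ whenever $v'(X)=1$. Simultaneous steps are merged.

Since $v'$ is $C$-Lipschitz, $X$ stays in $[\ux,M]$, and a shortened payment is followed by liquidation. Each full step raises $v(X)-\frac{1+k}2X$ by at least $(k-1)\Delta/4$. By It\^o's formula, the expected discounted number of steps is therefore at most $C/\Delta$. For this strategy \eqref{loss} is an equality. Each step contributes at most $C\Delta^2$ to it and costs at most $C\kappa$ in dilution. The payoff is thus at least $v(x_0)-C(\Delta+\kappa/\Delta)$. Let $\Delta\downarrow0$ when $\kappa=0$, and take $\Delta=\sqrt\kappa$ otherwise.
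\end{proof}

\subsection*{Proof of Proposition \ref{buffer}}
\begin{proof}
Let $z$ be the smallest point such that $v'=1$ on $[z,\infty)$. If $z=\ux$, then \eqref{VI} gives $f=0$. So $z>\ux$.

Suppose that $z>x_f$. Then $\delta v-b(x,u)v'>0$ for $x$ near $z$ and all $u\le\ou(x)$. Near $z$ we therefore have $v''>0$ a.e. on $\{1<v'<k\}$, and $v''=0$ a.e. elsewhere. This forces $v'=1$ just left of $z$, a contradiction.

Finally, $\ell(x,u)\ge\delta f-g(x)>0$ for $x>x_f$. By \eqref{loss}, a best response spends no time there. Right-continuity gives $X\le x_f$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Fix $f\in(f_0,\overline f)$ and $x_0\ge x_f$. A \emph{relaxed control} is a Borel map $\zeta=(\zeta_1,\zeta_2)$ on $[\ux,x_f]$ with
\[
\zeta(x)\in{\rm conv}\{(\Sigma(x,u),b(x,u)):0\le u\le\ou(x)\}.
\]
Put $\Lc\varphi=\zeta_1\varphi''+\zeta_2\varphi'$, and define $v,I,\psi,S,\nu$ as in Section \ref{sec3} with $\zeta$ in place of $(\Sigma,b)$. We study the problem
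\begin{equation}\label{R}\tag{R}
\text{minimize }I(x_f)\quad\text{subject to}\quad v(x_f)\ge x_f+f\ \text{ and }\ v'\le k .
\end{equation}
It ignores the bank's option to pay out early and its option to invest below the cap. We shall check that neither is attractive at a minimizer.

The following facts come from $(S\varphi')'=S\Lc\varphi/\zeta_1$, and they hold for any right endpoint in place of $x_f$. We have $\psi>0$, $\psi'\ge(x-\ux)/C$, $I>0$, $I'<0$ on $[\ux,x_f)$, and $S(\psi'I-\psi I')=1$. For bounded $\phi$, the solution of $(\Lc-\delta)D=-\phi$ with $D'=0$ at both ends is
\begin{equation}\label{green}
D(x)=I(x)\int_{\ux}^x\psi\phi\,d\nu+\psi(x)\int_x^{x_f}I\phi\,d\nu .
\end{equation}
The same formula with $I'(x)$ and $\psi'(x)$ in front gives $D'(x)$. If $v>0$, then $v'>0$ and
\begin{equation}\label{wr}
\Big(\frac{I'}{v'}\Big)'=\frac{\delta(v'I-vI')}{\zeta_1v'^2}>0 .
\end{equation}

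\begin{Lemma}[Reduction]\label{red}
Problem \eqref{R} has a minimizer. Denote the minimum by $\Ic_R$. If $v^\Gamma(x_0)\ge x_0+f$ and $J(\alpha)\ge v^\Gamma(x_0)-\eta$ with $0\le\eta\le1$, then
\[
\Ic(\alpha)\ge\Ic_R-C\sqrt\eta .
\]
If $\eta=0$ and $\Ic(\alpha)=\Ic_R$, then $\alpha$ is the reflected strategy of a minimizer $u$ of \eqref{R}, and $v^\Gamma$ is its payoff.
\end{Lemma}

\begin{proof}
\emph{Step 1: a feedback with the same value.}
Let $v=v^\Gamma$, $f'=f(\Gamma)\ge f$ and $z=x_{f'}\in[x_{\overline f},x_f]$. Proposition \ref{buffer} and $v'\le k$ give $v(\ux)\ge w_f>\ux$. Hence $v'(\ux)=k$.

For a.e. $x\le z$, the polynomial $\ell(x,\cdot)$ has a zero in $[0,\ou(x)]$. On $\{1<v'<k\}$ this follows from \eqref{VI}. Elsewhere $v''=0$ a.e., and $\ell(x,0)\ge0\ge\ell(x,\ou(x))$ because
\[
0<\delta v(x)\le\delta(x+f')\le b(x,\ou(x)).
\]
Let $u(x)$ be the zero in $[0,\ou(x)]$ with the least $\Sigma(x,u)$. It may exceed $\Gamma(x)$. Then $\Lc^uv=\delta v$ on $[\ux,z]$. Let $I$ be the issuance function of $u$ on $[\ux,z]$, extended as a constant.

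\emph{Step 2: comparison with \eqref{R}.}
If $f'=f$, then $u$ is feasible for \eqref{R}. If $f'>f$, extend $u$ by $\ou$ on $(z,x_f]$, and let $\widetilde v,\widetilde I$ be the corresponding solutions of \eqref{bvp}. The difference $D=\widetilde v-v$ has zero slope at both ends, and
\[
(\Lc^u-\delta)D=(\delta f'-g)^+\in[0,\delta(f'-f)] .
\]
So $D\ge f-f'$. Suppose that $D'>0$ on some maximal interval. There $(SD')'$ has the sign of the increasing function $\delta D+(\delta f'-g)^+$. This is impossible, since $SD'$ is positive inside the interval and zero at its ends. Hence $\widetilde v'\le v'\le k$, and the extension is feasible. Also $(\Lc^u-\delta)(\widetilde I-I)=\delta I(z){\bf 1}_{(z,x_f]}$, so $\widetilde I(x_f)<I(z)$.

Taking $\Gamma=\ou$ shows that \eqref{R} is feasible. The map $\zeta\mapsto(1/\zeta_1,\zeta_2/\zeta_1)$ preserves convex sets, so the relaxed controls form a weakly compact subset of $L^2$ in these coordinates. The equations for $v$ and $I$ are linear in these coordinates, and their solutions are bounded in $W^{2,\infty}$. Along a subsequence of a minimizing sequence, the controls converge weakly and the solutions converge in $C^1$. The limit is a minimizer. We have shown that $I(z)\ge\Ic_R$, strictly if $f'>f$.

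\emph{Step 3: best responses.}
For a.e. $x\le z$ and every $U$,
\begin{equation}\label{id}
(\Lc^U-\delta)I=\big(\Sigma(x,U)-\Sigma(x,u)\big)\,v'\Big(\frac{I'}{v'}\Big)'-\frac{I'}{v'}\,\ell(x,U).
\end{equation}
By \eqref{wr}, $I'>-v'/k\ge-1$ on $(\ux,z]$. It\^o's formula gives
\begin{equation}\label{itoI}
\begin{aligned}
\Ic(\alpha)-I(x_0)=\E\Big[&\int_{[0,T]}e^{-\delta t}\big((\Lc^{U_t}-\delta)I\,dt+(1+\overline{I'_t})\,dK_t-\overline{I'_t}\,dZ_t\big)\\
&-e^{-\delta T}I(X_T){\bf 1}_{\{T<\infty\}}\Big].
\end{aligned}
\end{equation}
Let $\eta=0$. By \eqref{loss}, $T=\infty$, $X\le z$, and $\ell(X_t,U_t)=0$ for a.e. $t$. By \eqref{id} and the choice of $u$, all three integrals in \eqref{itoI} are nonnegative. So $\Ic(\alpha)\ge I(z)\ge\Ic_R$. Equality forces $f'=f$ and $U=u(X)$. It also forces $K$ to act only at $\ux$ and $Z$ only in $[x_f,\infty)$. This is the reflected strategy.

\emph{Step 4: approximate best responses.}
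We claim that, for a.e. $x\le z$ and all $U\in[0,\Gamma(x)]$,
\[
\Sigma(x,U)\ge\Sigma(x,u)-C\sqrt{\ell(x,U)} .
\]
If $|v''(x)|$ is below a small constant, then $|\partial_U\ell|\ge m/2$ on $[0,\ou]$, and the claim follows. Otherwise $\ell(x,\cdot)$ is a quadratic with real zeros whose leading coefficient is bounded away from zero. The zero $u_1$ nearest to $U$ is then within $C\sqrt\ell$ of $U$, and it suffices to show that $\Sigma(x,u_1)\ge\Sigma(x,u)$.

For $u_1\in[0,\ou]$ this is the definition of $u$. For $u_1>\ou$ it follows from $\ou\ge2|h|x$. If $u_1<0$, then $u_1<U<u$ and $\ell(x,U)\ge0$, so $v''>0$. In that case $(\Sigma(x,u_1)-\Sigma(x,u))v''=m(u-u_1)v'>0$. This proves the claim.

Let $\tau=\sqrt\eta>0$ and $c_0=\delta I(z)/\Sigma(z,\ou(z))$. Change the extension of $I$, keeping it $C^1$, so that $I''=c_0$ on $(z,z+\tau)$, $I''=-c_0$ on $(z+\tau,z+2\tau)$, and $I''=0$ afterwards. For $x>z$ we have $\ell(x,U)=g(z)-g(x)+m(\ou(x)-U)$. Together with \eqref{id} and the claim, this gives
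\[
(\Lc^U-\delta)I\ge-C(\tau+\ell/\tau),\qquad -1\le I'\le C\tau
\]
on the whole state space. By \eqref{loss}, $\E\int_0^Te^{-\delta t}\ell\,dt\le\eta$ and $\E e^{-\delta T}\le\eta/(w_f-\ux)$. We may assume $\Ic(\alpha)\le\Ic_R$, in which case the expected discounted dividends are at most $v(x_0)+k\Ic_R$. Now \eqref{itoI} yields $\Ic(\alpha)\ge I(z)-C\sqrt\eta$.
\end{proof}

From now on $\zeta$ is a minimizer of \eqref{R}. Define $u_c$ by $b(x,u_c(x))=\delta v(x)/k$. Feasibility gives $v(x)\ge w_f+k(x-\ux)$. The affine function $b(x,\uu(x))$ is nonnegative on $[\ux,x_f]$ and has slope less than $\delta$. So \eqref{range} implies
\begin{equation}\label{floor}
\delta v(x)>k\,b(x,\uu(x))\ge0,\qquad\text{and hence}\qquad u_c>\uu,\quad v>0,\quad v'>0 .
\end{equation}

Let $(p,p')$ be a connected component of $\{x\in(\ux,x_f):v'(x)<k\}$. Then $v'(p)=k$. A \emph{direction} is a map $d=\theta(\widetilde\zeta-\zeta)$, where $\theta\ge0$ and $\widetilde\zeta$ is a relaxed control equal to $\zeta$ on $(p',x_f]$. We write
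\[
\phi_v=d_1v''+d_2v',\qquad \phi_I=d_1I''+d_2I' .
\]
Let ${\cal P}$ be the set of pairs $(d,\beta)$, with $\beta\in\mathbb R$, such that $\phi_v\ge\beta$ a.e. on $[\ux,z]$ for some $z\ge p$ with $z>\ux$. This set is a convex cone.

\begin{Lemma}[Multipliers]\label{mult}
There is a nonzero vector $(\lambda,A,N)\ge0$ such that, with $\omega=A-NI/\psi$,
\begin{equation}\label{sep}
\int_{\ux}^{x_f}(\lambda\phi_I-\omega\phi_v)\psi\,d\nu\ge N\beta\int_{\ux}^{x_f}I\,d\nu\qquad\text{for all }(d,\beta)\in{\cal P}.
\end{equation}
Put $P_i=\omega v^{(i)}-\lambda I^{(i)}$ for $i=0,1,2$. Then, for a.e. $x\in(p,p')$,
\begin{equation}\label{pmp}
\Sigma(x,u)P_2+b(x,u)P_1\le\delta P_0=\zeta_1P_2+\zeta_2P_1\qquad\text{for all }u\in[0,\ou(x)] .
\end{equation}
If $p'=x_f$ and $v(x_f)>x_f+f$, one can take $A=0$. If $v'\le k-(x-\ux)/C$ on $[\ux,x_f]$, one can take $N=0$.
\end{Lemma}

\begin{proof}
Consider the linear functionals
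\[
\Theta_0=\int\psi\phi_I\,d\nu,\qquad\Theta_1=\int\psi\phi_v\,d\nu,\qquad\Theta_2=\int I(\phi_v-\beta)\,d\nu .
\]
Suppose that some $(d,\beta)\in{\cal P}$ has $\Theta_0<0$, $\Theta_1>0$ and $\Theta_2<0$. For small $t>0$, $\zeta+td$ is a relaxed control. Its payoff is $v_t=v+tD+O(t^2)$ in $W^{2,\infty}$, where $D$ is given by \eqref{green} with $\phi=\phi_v$. The derivative of the remainder vanishes at $\ux$, so it is $O(t^2(x-\ux))$. The same expansion holds for $I$. Hence the perturbation lowers $I(x_f)$ and raises $v(x_f)$.

It remains to check that $v_t'\le k$. Apply \eqref{green} to $D-\beta/\delta$. For $x\le z$,
\[
D'(x)=I'(x)\int_{\ux}^x\psi(\phi_v-\beta)\,d\nu+\psi'(x)\Big(\Theta_2-\int_{\ux}^xI(\phi_v-\beta)\,d\nu\Big)\le\Theta_2\psi'(x).
\]
So $v_t'\le k$ on $[\ux,z]$ and slightly beyond. If $p'<x_f$, then $D'=\Theta_1I'<0$ on $[p',x_f)$. This handles a neighborhood of the rest of the compact set $\{v'=k\}$, which does not contain $x_f$. Elsewhere $v'$ is bounded away from $k$. Thus $\zeta+td$ is feasible for small $t$, which contradicts minimality.

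The image of ${\cal P}$ under $(\Theta_0,-\Theta_1,\Theta_2)$ is therefore a convex cone that misses the open negative orthant. Separation gives $\lambda\Theta_0-A\Theta_1+N\Theta_2\ge0$, which is \eqref{sep}. In the two special cases, the condition on $\Theta_1$, respectively $\Theta_2$, is not needed for feasibility, and we separate without it.

For \eqref{pmp}, take $\beta=0$ and switch to the control $s\ou$, with $s\in[0,1]$ rational, on an arbitrary Borel set whose closure lies in $(p,p')$.
\end{proof}

The weight $\omega$ is nondecreasing, because $I/\psi$ decreases. This is the property that makes the optimal cap steep.

\begin{Lemma}[Shape on a component]\label{shape}
Take any multipliers as in Lemma \ref{mult}. Then $\omega>0$ and $P_1>0$ on $(p,p')$, and $R=P_0/P_1$ extends continuously to $[p,p']$. On this interval $\zeta$ is a.e. the ordinary control $u=\widehat u(x,R)\wedge\ou$. We have $u>\uu$ and $u(p)\ge u_c(p)$. Finally, there is an $x_2\in[p,p']$ such that
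\begin{equation}\label{steep}
u<\ou\ \text{ and }\ u'\ge\frac3{2a^*}-\frac h2>\frac5{4a^*}\ \text{ on }(p,x_2),\qquad u=\ou\ \text{ on }(x_2,p') .
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{pmp}, for a.e. $x$ the point $\zeta(x)$ is a mixture of controls that maximize
\[
H(u)=\frac{b(x,u)P_1-\delta P_0}{\Sigma(x,u)}\quad\text{over }[0,\ou(x)] .
\]
For $u>hx$, put
\[
Q(x,u)=b-\frac{m\Sigma}{\Sigma_u}=b(x,hx)+\frac m2\Big(u-hx-\frac{n^2x^2}{u-hx}\Big).
\]
This function is strictly increasing in $u$, and $\widehat u=\widehat u(x,R)$ solves $Q=\delta R$. When $P_1>0$, the derivative $H'(u)$ has the sign of $\delta R-Q(x,u)$. Since $\uu-hx\ge nx$,
\[
Q(x,\uu)\ge b(x,0)+\tfrac m2(\uu+hx-nx)\ge0 .
\]
We need two observations about a fixed $x$.

\emph{(a) If $(\omega(x),\lambda)\ne0$ and a maximizer $u$ exceeds $\uu(x)$, then $P_1>0$, $\omega>0$ and $u\le\widehat u$.}
Suppose that $P_1\le0$. Then $\omega\le0$. By \eqref{floor}, the numerator of $H$ at $\uu$ is
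\[
-\omega\big(\delta v-b(x,\uu)v'\big)+\lambda\big(\delta I-b(x,\uu)I'\big)>0 .
\]
Beyond $\uu$ the numerator does not increase and $\Sigma$ strictly increases. So $H(u)<H(\uu)$, a contradiction. Thus $P_1>0$. Now $H'(u)\ge0$ gives $\delta R\ge Q(x,u)>0$. Hence $u\le\widehat u$ and $P_0>0$, and the latter gives $\omega>0$.

\emph{(b) If $P_1>0$ and $\widehat u>\uu$, the only maximizer is $u^\circ=\widehat u\wedge\ou$.}
It suffices to show that $u^\circ$ is the only maximizer of $bP_1-H(u^\circ)\Sigma$. If $H(u^\circ)>0$, this function is strictly concave in $u$, and $u^\circ$ satisfies the first-order condition. If $H(u^\circ)\le0$, then $u^\circ=\ou$, because $H(\widehat u)=mP_1/\Sigma_u>0$. In that case $\ou$ maximizes $b$ strictly, and it maximizes $\Sigma$ since $\ou\ge2|h|x$.

As $v'(p)=k>v'$ on $(p,p')$, the set $\{v''<0\}$ has positive measure in every right neighborhood of $p$. On this set $\zeta_2>\delta v/v'\ge\delta v/k$, so some maximizer exceeds $u_c>\uu$. If $\lambda=0$, then $\omega$ has at most one zero. So (a) applies along a sequence decreasing to $p$. Since $\omega$ is nondecreasing, we get $\omega>0$, and hence $P_1>0$, on $(p,p']$. The ratio $R$ extends continuously to $p$, since $R=v/v'$ if $\lambda=0$ and $P_1(p)>0$ otherwise. Passing to the limit in (a) gives $(\widehat u\wedge\ou)(p)\ge u_c(p)>\uu(p)$.

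Consider the maximal interval starting at $p$ on which $\widehat u>\uu$. By (b), $\zeta$ is given there by the continuous control $u=\widehat u\wedge\ou$. So $v$ and $I$ are $C^2$ there, and
\[
R'=1+\frac{R(b-\delta R)}{\Sigma}+G,\qquad G=\frac{\lambda\omega'(v'I-vI')}{P_1^2}\ge0 .
\]
At a point where $\widehat u\le\ou$, we have $b-\delta R=m\Sigma/\Sigma_u$ and $R>0$. Put $\chi=nx/(\widehat u-hx)$. Differentiating $Q(x,\widehat u)=\delta R$ gives
\begin{equation}\label{slope}
\frac m2(1+\chi^2)(\widehat u'-h)=\rho-r-mh+mn\chi+\frac{m\delta R}{\Sigma_u}+\delta G .
\end{equation}
The last three terms are nonnegative. From $\widehat u>2\sigma_Lx/\sigma$ we get $\chi^2\le(1-c^2)/(2-c)^2\le1/3$. Also $h\le\opi/2<1/(2a^*)$. Therefore
\[
\widehat u'\ge h+\frac32\Big(\frac1{a^*}-h\Big)>\frac5{4a^*}>\opi .
\]
So $\widehat u$ meets $\ou$ at most once and then stays above it. In particular $u'\ge\opi\ge\uu'$, so $u-\uu$ does not decrease. The maximal interval is thus all of $[p,p']$, and \eqref{steep} follows.
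\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: there is only one component.}
On a component, put $q=\Sigma v''=\delta v-b(x,u)v'$. Then $q(p)=mk(u_c(p)-u(p))\le0$, and
\begin{equation}\label{q}
(Sq)'=S\,(\rho-r-mu')\,v' .
\end{equation}
By \eqref{steep}, $Sq$ strictly decreases on $(p,x_2)$ and strictly increases on $(x_2,p')$.

Suppose that $p'<x_f$. Then $v'(p')=k$, so $q>0$ somewhere in $(p,p')$. Hence $x_2<p'$ and $q(p')>0$, that is, $\delta v(p')>k\,b(p',\ou(p'))$. Whatever the control, we then have $v''>0$ a.e. just right of $p'$. This contradicts $v'\le k$. So the only component is $(x_1,x_f)$ for some $x_1\ge\ux$, and $v'=k$ on $[\ux,x_1]$.

\emph{Step 2: concavity.}
If $v(x_f)>x_f+f$, we could take $A=0$, which contradicts $\omega>0$. So $v(x_f)=x_f+f$, and $q(x_f)=m(\ou(x_f)-u(x_f))\ge0$. By \eqref{q} this forces $x_2<x_f$. Then $q(x_f)=0$ and $q<0$ on $(x_1,x_f)$. Thus $v$ is concave, $v'\ge1$, $v(x)\le x+f$ and $v''(x_f)=0$. We extend $v$ with slope one.

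\emph{Step 3: the first zone.}
Suppose that $x_1>\ux$. On $[\ux,x_1]$ we have $v''=0$, so $\zeta_2=b(x,u_c)>0$. Here $u_c$ is affine with slope $1/a^*$. It lies strictly between $0$ and $\ou$, by \eqref{floor} and $\delta v/k<\delta(x+f)\le b(x,\ou)$. Jensen's inequality gives $\zeta_1\ge\Sigma(x,u_c)$, and $\zeta_1I''=\delta I-\zeta_2I'>0$. Replacing $\zeta_1$ by $\Sigma(x,u_c)$ leaves $v$ unchanged. By \eqref{green}, it lowers $I(x_f)$ unless the two agree a.e. So $\zeta$ is the ordinary control $u=u_c$ on $[\ux,x_1]$.

Put $e=(\Sigma_uI''+mI')/(mk)$. In \eqref{sep}, replace $u$ by $u\pm\varepsilon$ on $[\ux,x_1]$, with $\theta=1/\varepsilon$ and $\beta=\pm mk$. Letting $\varepsilon\downarrow0$ gives
\[
\int_{\ux}^{x_1}(\lambda e-A)\psi\,d\nu=N\int_{x_1}^{x_f}I\,d\nu .
\]
If $\lambda=0$, this gives $A=N=0$, which is excluded. So we normalize $\lambda=1$ and obtain \eqref{balance}.

Next raise $u$ on an arbitrary Borel subset of $[\ux,x_1]$, with $\beta=0$. This gives $e\ge\omega$ there. At $x_1^-$ the inequality reads $\Sigma_uP_2+mP_1\le0$, which is equivalent to $\delta R\le Q(x_1,u_c(x_1))$. Hence $\widehat u\le u_c$ at $x_1$. Lemma \ref{shape} gives the reverse inequality. So $u$ is continuous at $x_1$, and $x_2>x_1$.

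\emph{Step 4: the case $x_1=\ux$.}
If $q(\ux)<0$, then $v'\le k-(x-\ux)/C$, and we choose multipliers with $N=0$. If $q(\ux)=0$, then $v''(\ux)=0$ and $u(\ux)=u_c(\ux)<\ou(\ux)$. Switching to $\ou$ on $[\ux,\ux+\varepsilon]$ gives $\phi_v\ge\beta$ there, for some $\beta>0$ independent of small $\varepsilon$. As $\varepsilon\downarrow0$, \eqref{sep} yields $N=0$.

In all cases, on $[x_1,x_f]$ we have $Q(x,u)\le\delta R\le\delta v/v'$, and the second inequality is strict if $\lambda>0$. Hence
\begin{equation}\label{bind}
\partial_u\Lc^uv=\frac{\Sigma_uv'}{\Sigma}\Big(\frac{\delta v}{v'}-Q(x,u)\Big)\ge0\quad\text{at }u=u(x),\qquad\text{strictly if }\lambda>0 .
\end{equation}
On $[\ux,x_1)$ this derivative equals $mk$.

Now suppose that $x_1=\ux$ and that either $\lambda=0$ or $x_2=\ux$. Then $u$ maximizes the concave function $u\mapsto\Lc^uv$ over all of $[0,\ou]$. Inequality \eqref{loss} with $\Gamma=\ou$ gives $\overline f\le f$, which is false. So again we may take $\lambda=1$, and $x_2>x_1$. Also $A\ge\omega>0$. This proves (i) and (iii) for every minimizer of \eqref{R}.

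\emph{Step 5: implementation.}
Take the cap equal to $u$ on $[\ux,x_f]$ and to $\ou$ beyond. By concavity and \eqref{bind}, $v$ satisfies \eqref{VI}. The reflected strategy earns $v$, so it is a best response by \eqref{loss}. With Lemma \ref{red}, this shows that $\Ic^*(f)=\Ic_R$ and that the infimum is attained.

Let $(\Gamma,\alpha)$ be any optimal pair. By Lemma \ref{red}, $\alpha$ is the reflected strategy of a minimizer $u$, and $v^\Gamma=v$. This gives (ii). By \eqref{green}, the discounted occupation measure of $X$ is $I(x_f)\psi\,d\nu$, which is equivalent to Lebesgue measure on $[\ux,x_f]$. So $\Gamma\ge u$ a.e. The strict inequality in \eqref{bind}, together with \eqref{VI}, gives $\Gamma\le u$ a.e.

Finally, let $x_1=\ux$, so that $\omega\equiv A$. For another feasible relaxed control, \eqref{pmp} says that $(\widetilde\Lc-\delta)(Av-I)\le0$. By (b), the inequality is strict wherever the two controls differ. If they differ on a set of positive measure, \eqref{green} gives $A\widetilde v(x_f)-\widetilde I(x_f)<Av(x_f)-I(x_f)$. Hence $\widetilde I(x_f)>I(x_f)$, which proves (iv).
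\end{proof}

\subsection*{Proof of Proposition \ref{width}}
\begin{proof}
Write \eqref{q} as $q'=(\rho-r-mu')v'-bv''$. We know that $0\le b\le\overline b$, $v'\ge1$, $v''\le0$ and $\int_{x_1}^{x_f}|v''|=k-1$. Integrating from $x_1$ and using \eqref{steep} gives $|q|\ge e_0(x-x_1)-\overline b(k-1)$ on $(x_1,x_2)$. Integrating from $x_f$ gives $|q|\ge e_0(x_f-x)$ on $(x_2,x_f)$. Therefore
\[
\overline\Sigma(k-1)\ge\int_{x_1}^{x_f}|q|\,dx\ge\frac{e_0}4(x_f-x_1)^2-\overline b(k-1)(x_f-x_1).\qedhere
\]
\end{proof}

\subsection*{Proof of Corollary \ref{basel}}
\begin{proof}
Suppose that a best response attains $\Ic^*(f)$. By continuity, $\Gamma_a=u$ on $[\ux,x_f]$, with $u$ as in Theorem \ref{main}. Since $\Gamma_a$ is concave, $x_1=\ux$, and so $N=0$.

If $a_3\le a_1$, the LCR never binds. Otherwise $a_3>a^*$, and the slope $1/a_3$ is too small to occur where $u<\ou$. So the LCR does not bind on $[\ux,x_f]$, and $u=x/a_1$ on $[\ux,x_2]$. In \eqref{slope} we then have $G=0$ and $\chi$ constant. It follows that $Q(x,x/a_1)/\Sigma_u$ is constant on $(\ux,x_2)$. Its numerator is $r-r_L$ plus a multiple of $x$, and its denominator is a positive multiple of $x$. Hence $r=r_L$. Both alternatives in the hypothesis are thus excluded.
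\end{proof}

\subsection*{Proof of Theorem \ref{robust}}
\begin{proof}
\textbf{(i).} For use in (iii), we allow any issuance cost $k'\in[k-\varepsilon^2,k]$. For $z$ near $x_f$, let $v_{\varepsilon,z}$ be the payoff of investing $\Gamma_\varepsilon$ and reflecting in $[\ux,z]$. Put $q_{\varepsilon,z}=\Sigma v_{\varepsilon,z}''$. Then
\[
q_{\varepsilon,z}(z)=\delta\big(v_{\varepsilon,z}(z)-z\big)-g(z).
\]
Let $\widetilde v$ continue $v$ past $x_f$ as a solution of $\Lc^u\widetilde v=\delta\widetilde v$. Then $v_{0,z}=\widetilde v+(1-\widetilde v'(z))\psi/\psi'(z)$. Since $v''(x_f)=0$, we get $v_{0,z}(z)-z=f+O((z-x_f)^2)$. So $q_{0,z}(z)$ changes sign at $x_f$. By continuity there are points $z_\varepsilon\to x_f$ with $q_{\varepsilon,z_\varepsilon}(z_\varepsilon)=0$. Write $v_\varepsilon$ and $q_\varepsilon$ for the corresponding functions.

We have $(\Lc^{\Gamma_\varepsilon}-\delta)v\le mk\varepsilon\,{\bf 1}_{[\ux,x_2]}$, because $v$ is concave and $\Sigma$ increases in $u$ beyond $\uu$. The expected discounted time spent above $x_2$ is bounded below, uniformly in small $\varepsilon$. It\^o's formula therefore gives
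\[
\delta\big(v_\varepsilon(\ux)-v(\ux)\big)\le(1-c_1)mk\varepsilon+C\varepsilon^2
\]
for some $c_1>0$. Hence $q_\varepsilon(\ux)\le q(\ux)-c_1mk\varepsilon+C\varepsilon^2<0$.

The cap $\Gamma_\varepsilon$ has slope at least $1/a^*$ until it meets $\ou$. By \eqref{q}, $Sq_\varepsilon$ is first nonincreasing and then strictly increases to zero. So $v_\varepsilon''<0$ on $[\ux,z_\varepsilon)$. The strict inequalities \eqref{bind} and $v(\ux)>\ux$ persist for small $\varepsilon$. Thus $v_\varepsilon$, extended with slope one, satisfies \eqref{VI} with cost $k'$ and is the value function.

By \eqref{loss}, a best response must invest $\Gamma_\varepsilon(X)$, issue only at $\ux$, pay out exactly the excess over $z_\varepsilon$, and never liquidate. It is therefore unique in law. Its issuance tends to $I(x_f)=\Ic^*(f)$ by continuous dependence. For $k'=k$, the reflected strategy of $u$ is admissible and earns $x_0+f$, but it is not the best response. So $v_\varepsilon(x_0)>x_0+f$.

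\textbf{(ii).} Dilution costs are nonnegative. By Proposition \ref{vi}, $v^\Gamma(x_0)\ge x_0+f$, and a nearly optimal strategy has $J(\alpha)\ge v^\Gamma(x_0)-C\sqrt\kappa$. Apply Lemma \ref{red}.

\textbf{(iii).} Choose $\varepsilon$ so small that (i) holds and that the best response $\alpha'$ for the cost $k-\varepsilon^2$ has $\Ic(\alpha')\le\Ic^*(f)+\eta/2$. By (i) and Proposition \ref{vi}, $v_\kappa^{\Gamma_\varepsilon}(x_0)\ge x_0+f$ for small $\kappa$. Let $\alpha$ be nearly optimal. The optimality of $\alpha'$ gives
\[
J(\alpha)+\varepsilon^2\Ic(\alpha)\le J(\alpha')+\varepsilon^2\Ic(\alpha'),
\]
and $J(\alpha')-J(\alpha)\le C\sqrt\kappa$. So $\Ic(\alpha)\le\Ic(\alpha')+C\sqrt\kappa/\varepsilon^2$, which is at most $\Ic^*(f)+\eta$ for small $\kappa$.
\end{proof}

\end{document}
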